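\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\stitle}[1]{\vspace{1mm}\noindent\textbf{#1}.}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive Deletions in Epsilon Net Hierarchies: Efficient Maintenance Needs Near-Linear Recourse under LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical indexes for nearest neighbor search route a query through nested subsets of the data. The HENN structure of Dehghankar and Asudeh derives its guarantees from each subset being an $\eps$-net of the one below. It supports updates in $O(\log n)$ amortized time by maintaining random samples, which requires the updates to be independent of the samples.

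We show that, under the Learning with Errors (LWE) assumption, no efficient method can remove this requirement. Suppose a polynomial-time algorithm maintains an $\eps$-net for balls, made of at most half of the current points, against an adversary who sees the net. For $1/n\le\eps\le10^{-6}/d$, it can be forced to change $\Omega(1/(\eps d))$ net points per update, amortized. This holds in dimension $d=n^\gamma$, for any fixed $0<\gamma<1$, if LWE is polynomially hard, and in dimension $d=\polylog n$ if LWE is subexponentially hard.

In the latter case the first layer of HENN needs $n/\polylog n$ changes per update. If LWE is exponentially hard, a logarithmic amortized bound is impossible for Euclidean rings already in dimension $O(\log\log n)$.

The obstacle is computational. For Euclidean data and unrestricted running time, we give a deterministic algorithm that makes $O(1)$ amortized changes per update to the first layer, and $O(\log^2n)$ to the whole hierarchy.
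\end{abstract}

\section{Introduction}

In Approximate Nearest Neighbor (ANN) search, a set $X$ of $n$ points in $\mathbb R^d$ is indexed so that points close to a query can be found quickly. Hierarchical graph indexes such as HNSW~\cite{hnsw} keep nested layers $X=\LL_0\supseteq\LL_1\supseteq\cdots$ and use the result found in each layer as the starting point in the layer below.

Dehghankar and Asudeh~\cite{henn} identified a property that makes such a starting point good. In their Hierarchical $\eps$-Net Navigation Graph (HENN), each layer meets every \emph{ring}, the region between two concentric spheres, that holds more than $K$ points of the layer below, where $K=O(d\log n)$. The first layer is therefore an $\eps$-net with $\eps=K/n$. Their query time analysis rests on this invariant. They also maintain the layers under insertions and deletions in $O(\log n)$ amortized time~\cite[Appendix C]{henn}, using reservoir and backing samples~\cite{vitter,gibbons}.

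That procedure is suited to an \emph{oblivious} update sequence, one fixed in advance. An \emph{adaptive} adversary looks at the layer before choosing each update, and can delete exactly the sampled points of one ring. It is natural to expect that a more careful procedure would notice the damage and repair it locally. Known attacks on particular sampling rules~\cite{by} do not exclude this.\footnote{Appendix~\ref{app:related} discusses earlier work in more detail.} The question is thus \emph{whether any efficient algorithm can keep the invariant under adaptive updates at polylogarithmic cost}.

This paper gives a negative answer under the Learning with Errors (LWE) assumption~\cite{regev}. We bound the \emph{recourse}, the number of points that enter or leave the layer. Recourse is a lower bound on the update time of any index that stores its layers explicitly. Under subexponential LWE, in polylogarithmic dimension, every polynomial-time algorithm that keeps at most half of the points in the layer has \textbf{amortized recourse $\Omega(n/(dK))$}. For the parameters of HENN, a round of $\polylog n$ deletions forces $n/4$ promotions into the first layer, and this can be repeated for $n/\polylog n$ rounds. The bound holds for binary vectors under every $\ell_p$ norm with $p<\infty$, even if only balls have to be hit.

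As a second contribution, we show that \textbf{constant amortized recourse is possible} for Euclidean data when running time is unrestricted. Local repairs exist, but efficient algorithms cannot find them. Table~\ref{tab} summarizes the picture. Earlier separations of oblivious from adaptive adversaries for natural problems~\cite{bateni,bernstein} bound the update time. Ours bounds the number of changes to the output, however large a polynomial running time is allowed. To our knowledge, it is the first such bound for $\eps$-nets.

The lower bound uses two known ideas. Ciphertexts of lattice-based encryption lie near hidden parallel hyperplanes~\cite{ad,regev,ks}, and encryption can make an efficient algorithm behave as if it could not read its input~\cite{hu}. We use them to hide many small groups in one point set, and delete the groups one at a time. Each group costs the algorithm a search through a constant fraction of the data.

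\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Updates}&\textbf{Running time}&\textbf{Amortized recourse}&\textbf{Source}\\
\midrule
Oblivious&polynomial&$O(1)$&random sampling~\cite{henn}\\
Adaptive&unrestricted&$O(1)$&Theorem~\ref{thm:repair}\\
Adaptive&polynomial&$O(n/K)$&Proposition~\ref{prop:resample}\\
Adaptive&polynomial&$\Omega(n/(dK))$&Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{The first layer of HENN for Euclidean data, with $K=\Theta(d\log n)$. The last row assumes LWE and the dimensions given in Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

\subsection{Paper Organization}
Section~\ref{sec:inst} sets up the model and describes the hard instances and the adversary. Section~\ref{sec:theory} states the lower and upper bounds, and Section~\ref{sec:disc} discusses their scope. Related work, complete proofs, and the pseudo-code of the repair algorithm are in the Appendix.

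\section{Hidden Ring Instances}\label{sec:inst}

We first fix the model and the assumptions, and then describe the instances.

\stitle{Data Model} The data is a set $X\subset\mathbb R^d$ that starts empty and changes by insertions and deletions, with $|X|\le n$ at all times. A \emph{ring} is a set $\{x: r_1\le dist(x,c)\le r_2\}$, and a \emph{ball} is a ring with $r_1=0$. The \emph{ranges} are either all rings or all balls of the distance in use. We write $\log$ for the binary logarithm.

\begin{definition}[Valid Layer]
A subset $\LL\subseteq X$ is a \emph{$K$-net} if it meets every range that contains more than $K$ points of $X$. It is a \emph{valid layer} if, in addition, $|\LL|\le|X|/2$.
\end{definition}

A $K$-net is an $\eps$-net with $\eps=K/|X|$. HENN shrinks each layer by a factor $2^m$, for a constant $m\ge1$, and its first layer is valid for rings with $K=\lceil c_02^md\log n\rceil$, where $c_0$ is a constant~\cite[Equation 1]{henn}. Validity for balls is a weaker requirement. If a layer is not a $K$-net for balls, then some query has all of its $K+1$ nearest neighbors outside the layer, and even an exact search of the layer returns a point of rank greater than $K$.

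\stitle{Problem setting} A \emph{maintainer} is a randomized algorithm that is given $n,d,K$ and keeps a subset $\LL\subseteq X$. After each update it lists the points that enter or leave $\LL$. An entry is called a \emph{promotion}, and the total length of the lists is the \emph{recourse}. An adaptive adversary sees $\LL$ before choosing each update.

A maintainer is \emph{efficient} if its time on the first $2n$ updates is bounded by a fixed polynomial in $n$ and the input length. It is \emph{robust} if, against every adaptive adversary that makes at most $2n$ updates, with probability at least $2/3$ the layer is valid at all times at which $|X|\ge n/2$.

\stitle{Hardness assumptions} An LWE sample of dimension $\kappa$ and prime modulus $Q\ge\kappa^2$ is a pair $(a,\ip as+e\bmod Q)$. Here $a$ is uniform in $\{0,\dots,Q-1\}^\kappa$, and the secret $s$ is shared by all samples. The error $e$ and the entries of $s$ are independent centered Gaussians of standard deviation $\kappa$, rounded to the nearest integer.\footnote{Drawing the secret from the error distribution is the usual normal form of LWE~\cite{acps}. Only Lemma~\ref{lem:packed} uses it.} We call $\mathrm{LWE}(\kappa,Q)$ \emph{$T$-hard} if no Boolean circuit of size $T$ distinguishes up to $T$ samples from uniform pairs with advantage more than $1/10$. We use three forms of the assumption, each for all sufficiently large $\kappa$.
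\begin{itemize}
\item \emph{Polynomial LWE:} for every constant $C$, the problem is $\kappa^C$-hard for all $Q\le\kappa^C$.
\item \emph{Subexponential LWE:} for some $\delta\in(0,1)$, it is $2^{\kappa^\delta}$-hard for all $Q\le2^{\kappa^\delta}$.
\item \emph{Exponential LWE:} for every $C$ there is $\delta>0$ such that it is $2^{\delta\kappa}$-hard for all $Q\le\kappa^C$.
\end{itemize}
The first two are standard in cryptography. The third agrees with the $2^{\Theta(\kappa)}$ running times of the attacks analyzed in~\cite{hkm}, and is used only in Theorem~\ref{thm:low}.

\begin{definition}[Hiding Scheme]
A \emph{$(G,M,T)$-hiding scheme} is a random map from labels $g_1,\dots,g_n\in\{0,\dots,G\}$ to distinct points $x_1,\dots,x_n$, together with one fixed distribution $\mathcal U$ on $n$-tuples of distinct points. For every choice of labels it satisfies:
\begin{itemize}
\item \emph{Cover.} With probability at least $0.99$, for every $g\in\{1,\dots,G\}$ there are at most $M$ ranges whose union contains exactly those $x_i$ that have label $g$.
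\item \emph{Secrecy.} No circuit of size $T$ distinguishes $(x_1,\dots,x_n)$ from $\mathcal U$ with advantage more than $1/10$.
\end{itemize}
\end{definition}

\subsection{Instance Construction}\label{sec:constr}
Both of our schemes encrypt the labels as in~\cite{regev}. Fix an integer error bound $E$ and a prime $Q\ge4E(G+1)$. Take $n$ LWE samples and set
\begin{equation}\label{eq:enc}
b_i=\ip{a_i}{s}+e_i+4Eg_i\bmod Q.
\end{equation}
The schemes differ in how they write $(a_i,b_i)$ as a point.

\stitle{Binary points} The first scheme uses binary digits. Decryption is then a linear function of the point, followed by a reduction modulo $Q$. The linear function wraps around $Q$ only a few times, so each label occupies only a few parallel slabs. A quadratic lift turns these slabs into balls.

In the next two lemmas, $c_1$ is an absolute constant, $n$ is sufficiently large, $\log n\le\kappa\le n$, and $1\le G<n$.

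\begin{lemma}\label{lem:binary}
Let $1\le p<\infty$, let $Q\in[4\kappa^2n,8\kappa^2n]$ be prime, and let $((\kappa+2)\lceil\log Q\rceil)^2\le d\le n$. If $\mathrm{LWE}(\kappa,Q)$ is $(T+n^{c_1})$-hard, there is a $(G,d,T)$-hiding scheme for $\ell_p$ balls with points in $\{0,1\}^d$.
\end{lemma}

\stitle{Packed points} The second scheme stores $k$ entries of $a_i$ as the digits of one real coordinate, following the modulus--dimension tradeoff of Brakerski et al.~\cite{blprs}. It needs fewer dimensions and more rings.

\begin{lemma}\label{lem:packed}
Let $Q\ge8\kappa^3(G+1)$ be prime, and let $k\ge1$ be an integer with $Q^k\le n$. If $\mathrm{LWE}(\kappa,Q)$ is $(T+n^{c_1})$-hard, there is a $(G,Q^k,T)$-hiding scheme for Euclidean rings in dimension $\lceil\kappa/k\rceil+2$. Its coordinates are rationals with $O(\log n)$ bits.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:schemes} for both lemmas.
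\end{proof}

\subsection{Deleting from the Layer}
Algorithm~\ref{alg:adv} is the adversary. It gives each nonzero label to about $1000MK$ points and works through these labels in turn. It deletes a point only when it sees that point in the layer. The maintainer therefore learns whether a point has the current label only by having it in the layer.

\begin{algorithm}[h]
\caption{Adaptive Deletion Algorithm}\label{alg:adv}
\begin{algorithmic}[1]
\Require A $(G,M,T)$-hiding scheme and a threshold $K$ with $10^5GMK\le n$.
\State $h\gets1000MK$
\State Draw independent labels: each of $1,\dots,G$ with probability $h/n$, and $0$ otherwise.
\State Generate $x_1,\dots,x_n$ with the scheme and insert them in this order.
\For{$g=1,\dots,G$}\Comment{round $g$}
\While{$\LL$ contains a point with label $g$}
\State Delete the one with the smallest index and let the maintainer respond.
\EndWhile
\EndFor
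\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We first bound the recourse that this adversary forces, and then give upper bounds that show how far the result can be strengthened.

\subsection{Recourse of Efficient Algorithms}
The following lemma says that each round costs about as much as building the layer again.

\begin{lemma}\label{lem:round}
For every efficient maintainer there is a constant $A$ with the following property. Suppose the maintainer is robust, and run Algorithm~\ref{alg:adv} with a $(G,M,n^A)$-hiding scheme for the same ranges, whose points have at most $n$ bits each. Assume $MK\ge\ln n$ and $10^5GMK\le n$. Then, with probability at least $1/2$, each of the $G$ rounds has at most $2000MK$ deletions and at least $n/4$ promotions.
\end{lemma}

\begin{proof}
Sketch: A valid layer must keep offering points of label $g$ until almost all of them are deleted. By secrecy, the maintainer finds them no faster than by blind search. The full proof is in Appendix~\ref{app:round}.
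\end{proof}

Combining this lemma with the binary scheme gives the main theorem.

\begin{theorem}\label{thm:main}
Fix $1\le p<\infty$, and assume one of the following:
\begin{itemize}
\item[(a)] polynomial LWE holds, and $d=\lceil n^\gamma\rceil$ for a constant $\gamma\in(0,1)$;
\item[(b)] subexponential LWE holds with exponent $\delta$, and $d=\lceil\log^{7/\delta}n\rceil$.
\end{itemize}
For every efficient maintainer, all sufficiently large $n$, and every integer $1\le K\le n/(10^5d)$, the following holds. If the maintainer is robust for $\ell_p$ balls on points of $\{0,1\}^d$, then $n$ insertions followed by at most $n$ adaptive deletions force, with probability at least $1/2$, a total recourse of at least
\[
\frac{n^2}{10^6\,dK}.
\]
In particular, its amortized recourse is $\Omega(n/(dK))$.
\end{theorem}

\begin{proof}
Sketch: Use $M=d$ and $G=\lfloor n/(10^5dK)\rfloor$. The parameters are checked in Appendix~\ref{app:thms}.
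\end{proof}

Setting $K=\lceil c_02^md\log n\rceil$ in part (b) gives the following.

\begin{corollary}[HENN Updates]
Assume subexponential LWE. In some dimension $d=\polylog n$, every efficient robust maintainer of the first layer of HENN has amortized recourse, and hence amortized update time, $\Omega(n/(d^2\log n))=n/\polylog n$.
\end{corollary}

Relaxing the invariant helps little. In the setting of part (b), polylogarithmic recourse requires $K\ge n/\polylog n$.

The packed scheme gives a lower bound in much smaller dimension.

\begin{theorem}\label{thm:low}
Assume exponential LWE. Fix an efficient maintainer and constants $C\ge1$ and $\gamma\in(0,1/2)$. For all sufficiently large $n$ there is $d=O(\log\log n)$ such that the following holds for every integer $1\le K\le n^{1-2\gamma}$. If the maintainer is robust for Euclidean rings in $\mathbb R^d$, then at most $2n$ adaptive updates force, with probability at least $1/2$, both amortized recourse $\Omega(\log^Cn)$ and a single deletion with recourse $\Omega(n^{1-\gamma}/K)$. The constant in the bound on $d$ depends on $C$, $\gamma$, and the maintainer.
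\end{theorem}

\begin{proof}
Sketch: Use $\kappa=\Theta(\log n)$ and pack $\Theta(\log n/\log\log n)$ entries into each coordinate. See Appendix~\ref{app:thms}.
\end{proof}

\subsection{Resampling and Repair}
In this subsection the ranges are Euclidean rings. Fix a constant $m\ge1$ and put
\[
\alpha=2^{-m}/8,\qquad K_0=\lceil(100d/\alpha)\ln n\rceil.
\]
Up to a constant factor, $K_0$ is the threshold of the first layer of HENN. Both upper bounds use a sample that represents unions of rings as well as single rings.

\begin{lemma}\label{lem:durable}
Let $Y\subset\mathbb R^d$ with $K_0<|Y|\le n$, and let $S$ contain each point of $Y$ independently with probability $\alpha$. With probability at least $1-n^{-3}$, the set $S$ is \emph{durable}, meaning that
\begin{itemize}
\item[(i)] $|S|\le2\alpha|Y|$, and
\item[(ii)] $|U\cap S|>\alpha|U|/2$ whenever $U=Y\cap(R_1\cup\dots\cup R_j)$ for $j\ge1$ rings and $|U|\ge jK_0$.
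\end{itemize}
\end{lemma}

Drawing a fresh sample every $\Theta(K)$ updates matches Theorem~\ref{thm:main} up to a factor $O(d)$.

\begin{proposition}\label{prop:resample}
For $K_0\le K\le n/4$ there is an efficient robust maintainer with amortized recourse $O(n/K)$.
\end{proposition}

An algorithm that can find the rings it has missed does much better.

\begin{theorem}\label{thm:repair}
There is a deterministic algorithm, with unrestricted running time, that maintains layers $X=\LL_0\supseteq\LL_1\supseteq\cdots$ such that each $\LL_{i+1}$ is a $2K_0$-net of $\LL_i$ and $|\LL_{i+1}|\le2^{-m}|\LL_i|$. Any $t$ updates cause $O(t)$ changes to $\LL_1$ and $O(t\log^2n)$ changes to all layers together.
\end{theorem}

\begin{proof}
Sketch: When a ring with more than $K_0$ points is missed, promote all of its points. Every sample point in the union of the repaired rings has been deleted, so property (ii) charges the promotions to deletions. Appendix~\ref{app:upper} proves all three statements of this subsection.
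\end{proof}

\noindent\textbf{Note:} With random samples, the only expensive step of this algorithm is finding a missed ring. For rational points this is an NP search problem, and it is solvable in time $n^{O(d)}$ times a polynomial in the input length (Appendix~\ref{app:upper}). An unconditional version of Theorem~\ref{thm:main} would therefore prove $\mathrm P\ne\mathrm{NP}$. Likewise, no single constant dimension can replace $O(\log\log n)$ in Theorem~\ref{thm:low} for all efficient maintainers.

\section{Advantages and Limitations}\label{sec:disc}
The lower bound does not depend on the navigation graphs, on the number of layers, or on how the layer is chosen. It allows any polynomial running time, and it counts the initial insertions in the amortization. Theorem~\ref{thm:main} also holds for angular distance on $\{-1,1\}^d$ (Appendix~\ref{app:schemes}).

The adversary must be able to \underline{observe the layer}. Our results do not contradict the update bound of~\cite{henn} for oblivious sequences. They also concern the \underline{layer invariant} rather than query time itself. A particular graph may answer a query quickly from a poor starting point, but that would need a different analysis.

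Deleted points must \underline{leave the layer}, as they do in~\cite{henn}. If they may stay as routing nodes, often called tombstones, the problem is easy. One keeps the whole sample, adds every inserted point, and resamples after a small constant fraction of the data has changed. Theorem~\ref{thm:main} thus gives a reason to use tombstones, and shows a cost for applications that must erase deleted data at once.

Two gaps remain. One is the factor $d$ between Theorem~\ref{thm:main} and Proposition~\ref{prop:resample}. The other is that, in dimension $O(\log\log n)$, our near-linear bound is for a single deletion, while the amortized bound is only an arbitrary power of $\log n$.

\section{Conclusion}
We studied whether the layers of an $\eps$-net hierarchy can be maintained under adaptive updates. For Euclidean data, constant amortized recourse in the first layer is possible in principle. Under subexponential LWE, in polylogarithmic dimension, no efficient algorithm improves on periodic resampling by more than a polylogarithmic factor. In that setting, the logarithmic update bound of HENN cannot be extended from oblivious to adaptive deletions.

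\appendix
\section*{Appendix}
\noindent Related Work \dotfill\ \ref{app:related}\\
Proofs \dotfill\ \ref{app:proofs}\\
Pseudo-codes \dotfill\ \ref{app:code}

\section{Related Work}\label{app:related}
We group the closest results by topic.

\paragraph{Static $\eps$-nets.} Random samples are $\eps$-nets for ranges of bounded VC-dimension~\cite{hw}. The logarithmic factor in their size is necessary for halfspaces~\cite{pt,kmp}, and even for lines in the plane~\cite{hs}. Verifying a net and maximizing halfspace discrepancy are hard in high dimension~\cite{gkww,mop}. These results do not bound the cost of updates, since a maintainer need not verify its layer.

\paragraph{Sampling against adaptive adversaries.} Ben-Eliezer and Yogev~\cite{by} attack Bernoulli and reservoir sampling by adaptive insertions. Alon et al.~\cite{alon} characterize the sample size needed in that streaming model through the Littlestone dimension. A maintainer in our model stores all the data and may promote any point at any time, so those attacks do not apply to it. Haeupler and Paramonov~\cite{hp} study how to maintain random assignments under adversarial updates. Feldman et al.~\cite[Appendix D]{feldman} use an adversary that deletes the currently chosen element to bound recourse relative to an offline optimum. Such information-theoretic arguments cannot give our bound, by Theorem~\ref{thm:repair}.

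\paragraph{Oblivious versus adaptive updates.} Beimel et al.~\cite{beimel} used cryptographic tools to separate the two models for problems designed for that purpose. Bateni et al.~\cite{bateni} separated them for $k$-center with a distance oracle, and Bernstein et al.~\cite{bernstein} did so for natural graph problems under fine-grained hypotheses. These are the closest predecessors of Theorem~\ref{thm:main}.

\paragraph{Cryptographic hardness in learning.} Hidden parallel hyperplanes go back to Ajtai and Dwork~\cite{ad}. Klivans and Sherstov~\cite{ks} expressed lattice decryption by quadratic threshold functions to prove hardness of learning, and Lemma~\ref{lem:binary} adapts their representation to many labels. The digit encoding in Lemma~\ref{lem:packed} comes from~\cite{blprs}. Analyzing a blind algorithm first, and then extending the analysis to all efficient algorithms by encryption, is the strategy of Hardt and Ullman~\cite{hu}.

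\section{Proofs}\label{app:proofs}
We use the following Chernoff bounds for a sum $W$ of independent indicators and $0<\beta\le1$. If $\mathbb EW\le\nu$, then $\Pr[W\ge(1+\beta)\nu]\le e^{-\beta^2\nu/3}$. If $\mathbb EW=\nu$, then $\Pr[W\le(1-\beta)\nu]\le e^{-\beta^2\nu/2}$.

\subsection{Proofs of Lemmas~\ref{lem:binary} and~\ref{lem:packed}}\label{app:schemes}
In both schemes, $x_i$ is a fixed injective function of $(a_i,b_i,i)$ that does not involve $s$ and is computable in time polynomial in $n$. In particular, the points are distinct. Three observations apply to both.

\stitle{Secrecy} Let $\mathcal U$ be the distribution of the points when the pairs $(a_i,b_i)$ are independent and uniform. Fix the labels. Given $n$ pairs $(a_i,u_i)$, a circuit of size $n^{c_1}$ can set $b_i=u_i+4Eg_i\bmod Q$ and compute the points. It maps LWE samples to the output of the scheme, and uniform pairs to $\mathcal U$. A distinguisher of size $T$ for the points would thus give one of size $T+n^{c_1}$ for LWE.

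\stitle{Small errors} By the Gaussian tail bound, all $|e_i|$ and all $|s_j|$ are at most $\kappa^2$, except with probability $2(n+\kappa)e^{-\kappa^2/2}$. This is below $0.01$ because $\kappa\ge\log n$ and $n$ is large. We prove the cover property on this event.

\stitle{Bands} Suppose a function $f$ and a set $Z$ of integers satisfy
\begin{equation}\label{eq:band}
|f(x_i)-4Eg_i-z_iQ|\le E\quad\text{with } z_i\in Z,\qquad\text{for all } i.
\end{equation}
Since $Q\ge4E(G+1)$, the numbers $4Eg+zQ$ for distinct pairs $(g,z)\in\{0,\dots,G\}\times\mathbb Z$ are at least $4E$ apart. Hence, for each $g$, the union of the $|Z|$ \emph{bands}
\[
\{x:|f(x)-4Eg-zQ|\le E\},\qquad z\in Z,
\]
contains exactly the points with label $g$. It remains to find $f$ and $Z$, and to realize as a range each band that contains a data point.

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
Let $E=\kappa^2$, so that $Q\ge4En\ge4E(G+1)$. Put $d_0=(\kappa+2)\lceil\log Q\rceil$. Let $y_i\in\{0,1\}^{d_0}$ list the binary digits of the entries of $a_i$, of $b_i$, and of $i$. The point $x_i$ lists all $d_0^2$ products of two coordinates of $y_i$, padded with zeros to length $d$. Since a bit equals its square, the coordinates of $y_i$ occur among those of $x_i$.

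Define weights $w\in\{0,\dots,Q-1\}^{d_0}$ as follows. The digit of value $2^t$ in the $j$th entry of $a_i$ has weight $-2^ts_j\bmod Q$. The digit of value $2^t$ in $b_i$ has weight $2^t\bmod Q$. The digits of $i$ have weight zero. Let $f(x_i)=\ip w{y_i}$. By~\eqref{eq:enc},
\[
f(x_i)\equiv b_i-\ip{a_i}s\equiv4Eg_i+e_i\pmod Q.
\]
We have $0\le f(x_i)\le(d_0-1)Q$ and $|4Eg_i+e_i|<Q$. So~\eqref{eq:band} holds with $Z=\{0,\dots,d_0-1\}$, and $|Z|\le d$.

The point $x_i$ lies in a band exactly when $(\ip w{y_i}-4Eg-zQ)^2\le E^2$. The left side is an affine function of $x_i$. After scaling, the condition reads $\ip v{x_i}\le\tau$ for some $v\in[-1,1]^d$ and real $\tau$. By continuity, there are $c_j\in[0,1]$ with $(1-c_j)^p-c_j^p=v_j$. For every $x\in\{0,1\}^d$,
\[
\|x-c\|_p^p=\|c\|_p^p+\ip vx.
\]
Thus the band and a ball centered at $c$ contain the same data points.
\end{proof}

For angular distance, replace $x_i$ by $2x_i-(1,\dots,1)$. All points then have the same norm, so a halfspace cuts out an angular ball and the same proof applies.

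\begin{proof}[Proof of Lemma~\ref{lem:packed}]
Let $E=2\kappa^3$ and $D=\lceil\kappa/k\rceil$. Pad $s$ and each vector $a=a_i$ with zeros, and index their entries by pairs $(j,t)$ with $1\le j\le D$ and $1\le t\le k$. Put
\[
\theta_j(a)=\sum_{t=1}^k a_{j,t}Q^{1-t}\in[0,Q),\qquad
\sigma_j=\sum_{t=1}^k s_{j,t}Q^{t-1}.
\]
The point is $x_i=(\theta(a_i),b_i,i)\in\mathbb R^{D+2}$. Its coordinates have $O(\log n)$ bits because $Q^k\le n$.

In the sum $Q^{t-1}\theta_j(a)=\sum_u a_{j,u}Q^{t-u}$, the terms with $u<t$ are multiples of $Q$, the term with $u=t$ is $a_{j,t}$, and the remaining terms add up to a number in $[0,1)$. Multiply by $s_{j,t}$ and sum over $j$ and $t$. This shows that $\ip{\theta(a)}\sigma$ differs from $\ip as$ by a multiple of $Q$ plus an error of absolute value at most $\|s\|_1\le\kappa^3$.

Let $w=(-\sigma,1,0)$. By~\eqref{eq:enc}, there are integers $z_i$ with
\[
|\ip w{x_i}-4Eg_i-z_iQ|\le\kappa^3+\kappa^2.
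\]
Since $|\sigma_j|\le2\kappa^2Q^{k-1}$ and $D\le\kappa$, we have $|\ip w{x_i}|\le Q+2\kappa^3Q^k$. Hence $|z_i|\le2+2\kappa^3Q^{k-1}$. Let $Z$ be the set of integers in this interval. As $Q\ge16\kappa^3$, we get $|Z|=5+4\kappa^3Q^{k-1}\le Q^k$.

Choose $\Lambda>0$ with $\|x_i\|^2\le2\Lambda$ for all $i$, and define
\[
f(x)=\ip wx+\frac{\|x\|^2}{2\Lambda}=\frac{\|x+\Lambda w\|^2-\Lambda^2\|w\|^2}{2\Lambda}.
\]
Then~\eqref{eq:band} holds, because $\kappa^3+\kappa^2+1\le E$. The function $f$ is an increasing continuous function of the distance from $-\Lambda w$, so each nonempty band is a ring.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
\begin{proof}
Let $h=1000MK$ and $\mu=h/n$. The assumptions give $G\mu\le1/100$ and $e^{-h/300}\le n^{-3}$. Let $P_g$ be the set of indices with label $g$. Its size is binomial with mean $h$, so
\begin{equation}\label{eq:size}
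\Pr[\,|P_g|\le0.9h\,]\le n^{-3},\qquad\Pr[\,|P_g|\ge2h\,]\le n^{-3}.
\end{equation}
Call round $g$ \emph{cheap} if it starts with $|\LL|\le n/2$, has fewer than $n/4$ promotions, and ends with at most $MK$ undeleted points of label $g$.

\stitle{Step 1: points that are independent of the labels} Run Algorithm~\ref{alg:adv} with the points drawn from $\mathcal U$ instead. Fix $g$, and condition on the points, the maintainer's random bits, and $P_1,\dots,P_{g-1}$. These determine the run up to the start of round $g$. Call an index \emph{eligible} if it is outside $P_1\cup\dots\cup P_{g-1}$. Under the conditioning, the eligible indices belong to $P_g$ independently, each with probability
\[
\mu_g=\frac{\mu}{1-(g-1)\mu}\le\frac{\mu}{0.99}.
\]

We reveal membership in $P_g$ only when it is needed. Each time the adversary tests its loop condition, inspect in increasing order the eligible indices whose points are in $\LL$ and that have not yet been inspected in this round. The answers so far determine the adversary's move and the maintainer's response. They therefore determine the next index to be inspected. It follows that the answers can be taken to be an initial segment of a sequence $\xi_1,\xi_2,\dots$ of independent indicators with mean $\mu_g$.

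Let $W=\sum_{j\le3n/4}\xi_j$. Then $\mathbb EW\le0.76h$, and the Chernoff bound gives
\[
\Pr[W\ge0.85h]\le\exp\Big(-\frac{0.09^2}{3\cdot0.76}\,h\Big)\le e^{-h/300}\le n^{-3}.
\]
In a cheap round, fewer than $3n/4$ indices are inspected. Every point deleted in the round was inspected with a positive answer, and no point of label $g$ was deleted earlier. So a cheap round satisfies $|P_g|\le W+MK=W+h/1000$. This requires $|P_g|\le0.9h$ or $W\ge0.85h$. By~\eqref{eq:size} and a union bound, the probability that some round is cheap is at most $2Gn^{-3}\le2n^{-2}$.

\stitle{Step 2: points from the scheme} Fix the labels and the maintainer's random bits. Whether some round is cheap can be computed from the points by simulating the run. This takes at most $2n$ updates and needs no knowledge of the covering ranges. As the maintainer is efficient, the simulation is a circuit of size at most $n^A$, where $A$ depends only on the maintainer. Apply secrecy to this circuit, and average over the labels and the random bits. In the actual run, some round is cheap with probability at most $1/10+2n^{-2}$.

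\stitle{Step 3: validity} Consider the event that the guarantee in the definition of robustness holds, the cover property holds, no round is cheap, and $|P_g|<2h$ for all $g\ge1$. Since $n\ge10^5$, its probability is at least
\[
\frac23-\frac1{100}-\frac1{10}-3n^{-2}>\frac12.
\]
On this event, each round has at most $2h=2000MK$ deletions. After the insertions we always have $|X|\ge n-2Gh\ge n/2$, so the layer is valid throughout the rounds.

At the end of round $g$, the layer has no point of label $g$. The covering ranges of that label contain no other data points, so the layer misses all of them. Each of them therefore holds at most $K$ current points, and at most $MK$ points of label $g$ remain. The round also began with $|\LL|\le n/2$. Since it is not cheap, it had at least $n/4$ promotions.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:low}}\label{app:thms}
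Let $A$ be the constant of Lemma~\ref{lem:round}, and fix a constant $A'$ with $n^A+n^{c_1}\le n^{A'}$. The primes below exist by Bertrand's postulate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=\lfloor d^{1/3}\rfloor$, and choose a prime $Q\in[4\kappa^2n,8\kappa^2n]$. In both cases $\log^7n\le d\le n$ for large $n$. Hence $\kappa\ge\log n$, and
\[
((\kappa+2)\lceil\log Q\rceil)^2=O(d^{2/3}\log^2n)=o(d).
\]
In case (a), $Q$ and $n^{A'}$ are bounded by a fixed power of $\kappa$. In case (b), $\kappa^\delta=\Theta(\log^{7/3}n)$, so both are at most $2^{\kappa^\delta}$. In either case $\mathrm{LWE}(\kappa,Q)$ is $n^{A'}$-hard.

Let $G=\lfloor n/(10^5dK)\rfloor\ge1$. Lemma~\ref{lem:binary} gives a $(G,d,n^A)$-hiding scheme, and Lemma~\ref{lem:round} applies with $M=d$. With probability at least $1/2$, the number of promotions is at least
\[
\frac{Gn}4\ge\frac{n^2}{8\cdot10^5\,dK}\ge\frac{n^2}{10^6\,dK}.\qedhere
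\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\delta$ be the constant of exponential LWE for moduli up to $\kappa^{C+4}$. Set
\[
\kappa=\lceil\max\{1,A'/\delta\}\log n\rceil,\qquad G=\lceil\log^Cn\rceil,\qquad M=\lfloor n^\gamma\rfloor.
\]
Choose a prime $Q$ between $8\kappa^3(G+1)$ and twice that number. For large $n$ we have $Q\le\kappa^{C+4}$, so $\mathrm{LWE}(\kappa,Q)$ is $n^{A'}$-hard. Let $k=\lfloor\log M/\log Q\rfloor=\Theta(\log n/\log\log n)$. Then $Q^k\le M$, and Lemma~\ref{lem:packed} gives a $(G,M,n^A)$-hiding scheme in dimension $d=\lceil\kappa/k\rceil+2=O(\log\log n)$.

For large $n$ and $1\le K\le n^{1-2\gamma}$, we have $MK\ge\ln n$ and $10^5GMK\le n$. By Lemma~\ref{lem:round}, with probability at least $1/2$ there are at least $Gn/4$ promotions in at most $2n$ updates. On the same event, each round contains a deletion that causes at least $n/(8000MK)$ promotions.
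\end{proof}

\subsection{Proofs of the Upper Bounds}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:durable}]
Open and closed Euclidean balls each have VC-dimension $d+1$, and a ring is a closed ball minus an open ball. By the Sauer--Shelah lemma, rings cut out at most $(n+1)^{2d+2}\le n^{8d}$ subsets of $Y$. For each $j$ there are thus at most $n^{8dj}$ sets $U$ to consider. Each violates (ii) with probability at most $e^{-\alpha jK_0/8}\le n^{-12.5dj}$. Property (i) fails with probability at most $e^{-\alpha K_0/3}\le n^{-33}$. The total is at most $n^{-33}+\sum_{j\ge1}n^{-4.5dj}\le n^{-3}$.
\end{proof}

In the next two proofs, a point that is deleted and inserted again counts as a new point.

\begin{proof}[Proof of Proposition~\ref{prop:resample}]
After every $\lfloor\alpha K/2\rfloor$ updates, replace the layer by a fresh sample of rate $\alpha$. In between, add each inserted point to the layer and remove each deleted point. The amortized recourse is $O(n/K)$.

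Each sample is drawn after its base set $Y$ is fixed. So, even for an adaptive adversary, with probability at least $1-2n^{-2}$ all samples with $|Y|>K_0$ in the first $2n$ updates are durable. Assume this, and consider a time with $|X|\ge n/2$. The latest base set satisfies $|Y|\ge n/2-\alpha K/2>K$ and $|X|\ge|Y|/2$. Hence $|\LL|\le2\alpha|Y|+\alpha K/2\le5\alpha|X|\le|X|/2$.

Take a ring with more than $K$ current points. If one of them was inserted after the sample was drawn, it is in the layer. Otherwise the ring holds more than $K$ points of $Y$. By (ii) it then holds more than $\alpha K/2$ sample points, and at least one of these has not been deleted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
We analyze Algorithm~\ref{alg:repair}. Durable samples exist by Lemma~\ref{lem:durable} and can be found by exhaustive search. An \emph{epoch} of level $i$ is a period between two consecutive rebuilds of $\LL_{i+1}$. Let $Y$ be the set $\LL_i$ at the start of the epoch, let $N_i=|Y|$, and let $u_i$ count the changes to $\LL_i$ since then. A change is \emph{ordinary} if it is not made by a rebuild. Rebuilding $\LL_i$ also rebuilds $\LL_{i+1}$, so $u_i$ counts only ordinary changes. The only ordinary removals are those of points deleted from $X$.

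\stitle{Repairs in one epoch} Suppose $N_i>K_0$, and let $S$ be the durable sample with which the epoch starts. Let $R_1,\dots,R_j$ be the rings repaired so far, with $j\ge1$, and let $B_1,\dots,B_j$ be the sets they promoted.

Points that enter $\LL_i$ during the epoch are copied to $\LL_{i+1}$, so a missed ring contains none that are still present. Hence each $B_l$ is a subset of $Y$. The sets $B_l$ are disjoint, because a promoted point stays in $\LL_{i+1}$ until it is deleted. Thus $U=Y\cap(R_1\cup\dots\cup R_j)$ satisfies $|U|\ge\sum_l|B_l|>jK_0$. Every point of $U\cap S$ has been deleted, since otherwise its ring would not have been missed. By (ii),
\begin{equation}\label{eq:charge}
\sum_l|B_l|\le|U|\le\frac2\alpha|U\cap S|\le\frac2\alpha\cdot(\text{deletions from }\LL_i\text{ in this epoch}).
\end{equation}

\stitle{Invariants} The layers are nested by construction. If $N_i\le K_0$, then $\LL_{i+1}$ is empty and $|\LL_i|\le2K_0$, so both requirements hold. If $N_i>K_0$, then $\LL_{i+1}$ is a $K_0$-net, by (ii) at the start of the epoch and by the repair loop afterwards. Moreover $u_i\le\alpha^2N_i/4$, so $|\LL_i|\ge N_i/2$. By (i) and~\eqref{eq:charge},
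\[
|\LL_{i+1}|\le2\alpha N_i+u_i+2u_i/\alpha\le4\alpha N_i\le8\alpha|\LL_i|=2^{-m}|\LL_i|.
\]
In particular, the layers above level $\lfloor\log n\rfloor$ are empty.

\stitle{Recourse} Let $I_i$ be the number of ordinary insertions into $\LL_i$ during $t$ updates. Then $I_0\le t$, and~\eqref{eq:charge} gives $I_{i+1}\le I_i+2t/\alpha$. Each layer has at most $t$ ordinary removals. So $\LL_i$ has $O((i+1)t)$ ordinary changes.

Consider a call $\textsc{Rebuild}(i)$. Both before and after the update that causes it, the layers above level $i$ have total size at most $|\LL_i|\le N_i+u_i$. Either condition that triggers the call implies $u_i\ge\alpha^2N_i/4$. The call therefore makes $O(u_i)$ changes, which we charge to the $u_i$ ordinary changes of the epoch that it ends. No ordinary change is charged twice. The total is $\sum_{i\le\log n}O((i+1)t)=O(t\log^2n)$. The layer $\LL_1$ is rebuilt only by $\textsc{Rebuild}(0)$, so it changes $O(t)$ times.
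\end{proof}

\stitle{Finding a missed ring} A ring can be written as $\{x:\tau_1\le\|x\|^2-2\ip cx\le\tau_2\}$. Each data point thus defines two hyperplanes in the space of parameters $(c,\tau_1,\tau_2)\in\mathbb R^{d+2}$. The points inside the ring depend only on the face of this arrangement that contains the parameters. A face can be guessed and then checked by linear programming, and all $n^{O(d)}$ faces can be enumerated. If the first layer uses random samples, those drawn in $2n$ updates are all durable with probability at least $1-2n^{-2}$. This justifies the Note after Theorem~\ref{thm:repair}.

\section{Pseudo-codes}\label{app:code}
\begin{algorithm}[H]
\caption{Layer Repair Algorithm}\label{alg:repair}
\begin{algorithmic}[1]
\Require Initially all layers are empty and all $N_i$ and $u_i$ are zero.
\Function{Update}{an insertion or a deletion}
\State Apply the update to $\LL_0$.
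\For{$i=0,\dots,\lfloor\log n\rfloor$}
\State Add to $u_i$ the number of changes just made to $\LL_i$.
\If{($N_i\le K_0$ and $|\LL_i|>2K_0$) or ($N_i>K_0$ and $u_i>\alpha^2N_i/4$)}
\State \Call{Rebuild}{$i$} and \textbf{return}
\EndIf
\If{$N_i>K_0$}
\State Remove the deleted point, if any, from $\LL_{i+1}$.
\State Add to $\LL_{i+1}$ all points that just entered $\LL_i$.
\While{some ring $R$ has $|R\cap\LL_i|>K_0$ and $R\cap\LL_{i+1}=\varnothing$}
\State $\LL_{i+1}\gets\LL_{i+1}\cup(R\cap\LL_i)$
\EndWhile
\EndIf
\EndFor
\EndFunction
\Function{Rebuild}{$i$}
\For{$j=i,\dots,\lfloor\log n\rfloor$}
\State $N_j\gets|\LL_j|$ and $u_j\gets0$
\State $\LL_{j+1}\gets$ a durable sample of $\LL_j$ if $N_j>K_0$, and $\varnothing$ otherwise
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\end{document}
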